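\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Optimal control for a SIR model with limited hospital capacity:\\ lockdowns of any strength, and growing capacity under an inactive deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimise the final size of a SIR epidemic subject to an intervention deadline, a linear budget and a cap on prevalence. Balderrama, Prieto, S\'anchez de la Vega and Vazquez solved this problem for a constant cap, assuming a lockdown reproduction number below one and certain properties of the unknown optimal trajectory. We remove these assumptions. We also allow nonlinear incidence, which covers heterogeneous susceptibility, and a nondecreasing capacity that may remain in force after the deadline. We first prove that, if the cap can be respected at all, one control respects it at the least cumulative cost at every instant. Suppose next that the problem is feasible, and that either the capacity is constant up to the deadline or an explicit test shows the deadline to be inactive. Then the optimal control is unique among measurable controls. It follows the least-cost control, switches to a final strict lockdown, and then lifts all measures. We determine the switching times. An example shows that this structure can fail when the capacity grows and the deadline is active.
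\end{abstract}

\section{Introduction}

An authority that has only social distancing with which to fight an epidemic faces three limits. Measures must end by some date, their total cost is bounded, and hospitals can treat only so many patients at once. In practice the strictest available lockdown may fail to stop the growth of infections. Hospital capacity may also be enlarged during the outbreak, and it still matters after the measures end.

Without a hospital constraint, a single lockdown minimises the final size of a SIR epidemic. This is known under a deadline \cite{Ket,BDPV}, under a bound on duration \cite{BD,FIL}, under an $L^1$ budget \cite{BL}, and under a deadline and a budget together \cite{B22}.

For a constant cap on prevalence, Miclo, Spiro and Weibull \cite{MSW} showed that the cheapest policy is to wait until the cap is reached and then stay on it. When lockdowns are weak, a braking phase must come first \cite{AFG,Ang}. Freddi and Goreac \cite{FG} studied a weighted sum of cost and infections under a constant cap with no deadline. Sereno et al.\ \cite{Ser} designed strategies that control both the peak and the final size.

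The closest work is that of Balderrama, Prieto, S\'anchez de la Vega and Vazquez \cite{B24}, who combine all three limits. Their main theorem gives a unique boundary-bang optimal control. It concerns mass-action incidence, a lockdown reproduction number below one, and a constant cap that is dropped at the deadline. It also assumes that the optimal trajectory ends strictly below the cap, and touches or leaves the cap only before herd immunity.

We work with measurable controls, lockdowns of any strength and nonlinear incidence, and obtain three results.
\begin{itemize}
\item For every nondecreasing capacity that can be respected, we identify a control that respects it at the least cumulative cost at all times simultaneously (Theorem~\ref{th:cheap}). The concluding discussion in the arXiv version of \cite{MSW} raises the possibility that expanding capacity justifies early suppression. For the minimisation of a linear cost, it does not.
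\item If the capacity is constant up to the deadline, we decide feasibility and find the unique optimal control, with no hypothesis on the optimal trajectory (Theorem~\ref{th:main}B). This settles the problem of \cite{B24} for all parameters, and also its variant in which the cap applies after the deadline.
\item For an arbitrary nondecreasing capacity, we find the unique optimal control of a feasible problem whenever the deadline is inactive in an explicit sense (Theorem~\ref{th:main}A). This holds for all sufficiently late deadlines. The restriction cannot be dropped (Section~\ref{se:ex}).
\end{itemize}

The proofs compare trajectories directly and do not use the maximum principle. Several ingredients are borrowed. Expressing the final size through a first integral is standard \cite{BDPV,BD,FIL}. The function $w$, the three cases for the switching time and the identity \eqref{eq:D} are adapted from \cite{B22,B24}. The identities \eqref{eq:green} are a form of Miele's Green's theorem method \cite{Mie}, which was applied to the epidemic peak in \cite{MR}.

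Section~\ref{se:prob} states the problem. Section~\ref{se:nec} constructs the least-cost control and restricts the shape of optimal controls. Section~\ref{se:char} proves the main theorem, Section~\ref{se:ex} gives examples and Section~\ref{se:sum} concludes. Three computations are placed in the Supplement.

\section{Problem statement and preliminaries}\label{se:prob}

We measure time in units of the mean infectious period. The susceptible and infected fractions satisfy
\begin{equation}\label{eq:sir}
x'=-\sigma\varphi(x)y,\qquad y'=(\sigma\varphi(x)-1)y,
\end{equation}
with $x_0,y_0>0$ and $N:=x_0+y_0\le1$. We assume $\varphi\in C^1[0,x_0]$, $\varphi(0)=0$ and $\varphi'>0$ on $(0,x_0]$.

The classical model is $\varphi(x)=x$. Suppose instead that susceptibility is distributed according to a measure $\nu$ on $(0,\infty)$ with mass $x_0$ and finite second moment. Then \eqref{eq:sir} holds with $\varphi$ given parametrically by $x=\int e^{-\theta u}\,d\nu(\theta)$ and $\varphi=\int\theta e^{-\theta u}\,d\nu(\theta)$, $u\ge0$.

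Fix $0\le\sigma_s<\sigma_f$ and put $\delta=\sigma_f-\sigma_s$. A \emph{control} is a measurable function $\sigma:[0,\infty)\to[\sigma_s,\sigma_f]$, defined up to null sets. Its cumulative cost is
\[
C(t)=\int_0^t(\sigma_f-\sigma(r))\,dr .
\]
The capacity $K:[0,\infty)\to[y_0,1]$ is nondecreasing and left-continuous. Since $y<1$, the value $K=1$ switches the constraint off.

A control is \emph{viable} if $y(t)\le K(t)$ for all $t\ge0$. Given $0<\tau\le T<\infty$, it is \emph{admissible} if it is viable, $\sigma=\sigma_f$ on $(T,\infty)$ and $C(T)\le\delta\tau$. The problem is to
\[
\text{maximise } x_\infty=\lim_{t\to\infty}x(t)\text{ over admissible controls.}
\]

The problem of \cite{B24} has $\varphi(x)=x$, $K=K_0$ on $[0,T]$ and $K=1$ afterwards. The main theorem there assumes $\sigma_s<1$, piecewise continuous controls, $y(0),y(T)<K_0$, and $x>1/\sigma_f$ at every contact or exit point of the optimal trajectory. It states that the optimal control is unique and equals $\sigma_f$, $1/x$, $\sigma_s$, $\sigma_f$ on four consecutive, possibly empty, intervals, whose endpoints it determines. We do not use that theorem.

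\paragraph{Coordinates.}
Let $z=\int_0^ty$ and $u=\int_0^t\sigma y$. Let $X$ solve $X'=-\varphi(X)$, $X(0)=x_0$, and put $\rho=\varphi\circ X=-X'$. Then $\rho>0$, $\rho'<0$, $\rho(\infty)=0$, and
\begin{equation}\label{eq:path}
x=X(u),\qquad y=N-z-X(u),\qquad \frac{du}{dz}=\sigma,\qquad dt=\frac{dz}{y}.
\end{equation}
We call $z\mapsto u(z)$ the \emph{path} of the control. Conversely, a Lipschitz function with $u(0)=0$ and slopes in $[\sigma_s,\sigma_f]$ determines a control for as long as $y>0$.

We also use $p=u-\sigma_sz$ and $q=\sigma_fz-u$. They satisfy
\begin{equation}\label{eq:pq}
p'=(\sigma-\sigma_s)y\ge0,\qquad q'=(\sigma_f-\sigma)y\ge0,\qquad q+\sigma_fy=m(u),
\end{equation}
where $m(u)=\sigma_f(N-X(u))-u$. The function $m$ is strictly concave, with $m'=\sigma_f\rho-1$. A state is \emph{supercritical} if $\sigma_f\varphi(x)>1$, that is, if $m'(u)>0$.

Writing $y=Y(p,q)$ and using $\delta z=p+q$ and $\delta u=\sigma_fp+\sigma_sq$, we get
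\begin{equation}\label{eq:Y}
Y_p=\frac{\sigma_f\rho(u)-1}{\delta},\qquad Y_{pp}<0,\qquad Y_{pq}\le0 .
\end{equation}
Finally, $dq=y\,dC$. Hence $q(t)=R(C(t))$ for a strictly increasing $1$-Lipschitz function $R$, which depends on the control. For almost every $c$, $R'(c)$ is the prevalence at the time when $C=c$.

\begin{lemma}\label{le:final}
Every admissible trajectory is supercritical for at most a finite time. On admissible controls, $x_\infty$ is a strictly increasing function of $q(T)$.
\end{lemma}

\begin{proof}
The function $y$ is Lipschitz and integrable, so $y\to0$ and $u\to u_\infty<\infty$. We have $m'(u_\infty)<0$, since otherwise $y$ would be nondecreasing after $T$. By \eqref{eq:pq}, $m(u_\infty)=q(T)$. So $u_\infty$ is a strictly decreasing function of $q(T)$.
\end{proof}

\paragraph{Viability.}
Let $y^L$ be the prevalence under the constant control $\sigma_s$, started from $(x,y)$ at time $t$. Define
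\begin{equation}\label{eq:V}
V(t,x,y)=\max_{r\ge t}\frac{y^L(r)}{K(r)} .
\end{equation}
The function $y^L$ increases while $\sigma_s\varphi>1$, which lasts at most $1/y$ time units, and is nonincreasing afterwards. Since $K$ is nondecreasing and lower semicontinuous, the maximum is attained no later than the peak of $y^L$.

It follows that $V$ is nonincreasing in $t$, and locally Lipschitz in $(x,y)$ uniformly in $t$. Along a trajectory we write $V(t)=V(t,x(t),y(t))$. On each bounded time interval there is then a constant $L$ with
\begin{equation}\label{eq:nojump}
V(t+h)\le V(t)+Lh\qquad(h\ge0).
\end{equation}

\begin{lemma}\label{le:comp}
\begin{enumerate}
\item[(a)] Suppose the path of one control lies below that of another. Then at each time its value of $x$ is at least as large, and it is viable if the other is.
\item[(b)] If a viable trajectory is at $(x_1,y_1)$ at time $t_1$, then $V(t_2,x_2,y_1)\le1$ for all $t_2\ge t_1$ and $0<x_2\le x_1$.
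\item[(c)] If a viable trajectory has $V(t)=1$ and the maximum in \eqref{eq:V} is attained at $r>t$, then $\sigma=\sigma_s$ on $[t,r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard the prevalence of a solution as a function of $\zeta$, the increase of $z$ since the solution started. Suppose one solution starts no later than another and has at least the same prevalence at each common $\zeta$. Since $dt=d\zeta/y$, it reaches every $\zeta$ that the other reaches, and no later. As $K$ is nondecreasing, the second solution respects the cap if the first does. Together with \eqref{eq:path}, this gives (a).

For (b), compare the viable trajectory with the lockdown started from $(x_2,y_1)$ at time $t_2$. Along both, $x+y+\zeta$ is constant and $dy/d\zeta=\sigma\varphi(x)-1$. Wherever $y^L>y$, we therefore have $x^L<x$ and $d(y^L-y)/d\zeta\le0$. So $y^L\le y$ for all $\zeta$, and the first paragraph applies.

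For (c), suppose the conclusion fails. Then $p$ increases before the trajectory reaches $z^L(r)$. It reaches that value no later than time $r$, with prevalence greater than $y^L(r)=K(r)$. This contradicts viability.
\end{proof}

In particular, viable controls exist if and only if $V(0)\le1$.

\section{Necessary conditions for an optimal control}\label{se:nec}

We begin with a lower bound on the cost of viability. Define the Lipschitz feedback
\[
\sigma_h(x)=\min\{\sigma_f,\max\{\sigma_s,1/\varphi(x)\}\},
\]
which holds $y$ as nearly constant as the control bounds permit.

Suppose a control satisfies $\sigma\ge\sigma_h(x)$. Then $y$ is nondecreasing while the state is supercritical. That stage therefore ends by time $1/y_0$, and $\sigma=\sigma_f$ afterwards.

\begin{theorem}\label{th:cheap}
Assume $V(0)\le1$. There is a unique viable control $\bar\sigma$ whose cost satisfies
\begin{equation}\label{eq:least}
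\bar C(t)\le C(t)\quad\text{for every viable control and every }t\ge0 .
\end{equation}
It satisfies $\bar\sigma\ge\sigma_h(\bar x)$ and, almost everywhere,
\begin{equation}\label{eq:feedback}
\bar\sigma=\begin{cases}
\sigma_f&\text{if }V<1,\\
\sigma_s&\text{if }V=1\text{ and }\bar y<K,\\
(1+K'/K)/\varphi(\bar x)&\text{if }\bar y=K .
\end{cases}
\end{equation}
Moreover, every viable control has the following properties:
\begin{enumerate}
\item[(i)] its state is supercritical whenever $C(t)<\bar C(\infty)$;
\item[(ii)] $\bar R-R$ is nondecreasing on $[0,\bar C(\infty)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: approximation.} Let $\chi(r)=\min\{1,(r-1)^+\}$ and consider the feedback
\[
\sigma_n=\sigma_f-(\sigma_f-\sigma_h(x))\,\chi\big(n(V(t,x,y)-1)\big).
\]
It is measurable in $t$ and locally Lipschitz in the state, so it defines a trajectory. Clearly $\sigma_n\ge\sigma_h(x_n)$.

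Under the feedback $\sigma_h$, the function $V(t)$ is nonincreasing. Indeed, while $\sigma_s\varphi>1$ this feedback is the lockdown used in \eqref{eq:V}. Afterwards $V=y/K$, and $y$ is nonincreasing. Since $\sigma_n=\sigma_h$ where $V\ge1+2/n$, \eqref{eq:nojump} gives $V\le1+2/n$ throughout. Thus $y_n\le(1+2/n)K$.

For $0\le c<C_n(\infty)$ put
\[
t_n(c)=\max\{t:C_n(t)\le c\},\qquad \eta_n(c)=y_n(t_n(c)).
\]
There are times decreasing to $t_n(c)$ at which $\sigma_n<\sigma_f$. Hence the state at $t_n(c)$ is supercritical and, by \eqref{eq:nojump},
\begin{equation}\label{eq:tight}
V\big(t_n(c),x_n(t_n(c)),\eta_n(c)\big)\ge1+1/n .
\end{equation}
The function $\eta_n$ is nondecreasing and right-continuous, and $R_n(c)=\int_0^c\eta_n$.

\emph{Step 2: a comparison.} Fix a viable control and a time $t^*$ with $c:=C(t^*)<C_n(\infty)$. Suppose that $y(t)\le\eta_n(C(t))$ on $[0,t^*]$. We claim that
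\begin{equation}\label{eq:claim}
x(t^*)\ge x_n(t_n(c))\qquad\text{and}\qquad t^*\le t_n(c).
\end{equation}

Put $\eta=\eta_n(c)$ and $u^*=u_n(t_n(c))$. Integrating $dq=y\,dC$ gives $q(t)\le R_n(C(t))$ on $[0,t^*]$. By \eqref{eq:pq},
\[
m(u(t))\le R_n(c)+\sigma_f\eta=m(u^*).
\]
Since $m'(u^*)>0$ and $u$ is continuous with $u(0)=0$, it follows that $u\le u^*$ on $[0,t^*]$. This is the first inequality.

On the range where $m'>0$, define $g$ by $g(m(u))=1/m'(u)$. It is positive, increasing and $C^1$. On $[0,t^*]$ let
\begin{equation}\label{eq:Theta}
\Theta(t)=t+\int_{y(t)}^{\eta}g\big(q(t)+\sigma_fv\big)\frac{dv}{v}.
\end{equation}
This is the date at which prevalence would reach $\eta$ if all measures were lifted at time $t$. Part (S1) of the Supplement shows that
\begin{equation}\label{eq:kappa}
d\Theta=\kappa(q,y)\,dC,\qquad
\sigma_f\,\kappa(q,y)=1+\int_0^1g\big(q+\sigma_f\min\{y/r,\eta\}\big)\,dr .
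\end{equation}
The function $\kappa$ is nondecreasing in both arguments. The same identity holds along the $n$th trajectory on $[0,t_n(c)]$, with the same initial value $\Theta(0)$. Therefore
\[
t^*\le\Theta(t^*)\le\Theta(0)+\int_0^c\kappa\big(R_n(c'),\eta_n(c')\big)\,dc'=t_n(c),
\]
which proves \eqref{eq:claim}.

\emph{Step 3: no crossing.} We show that $y(t)<\eta_n(C(t))$ whenever $C(t)<C_n(\infty)$. Suppose not. The function $\eta_n\circ C$ is nondecreasing and right-continuous, and $y_0\le\eta_n(0)$. So there is a first time $t^*$ of failure, and $y(t^*)=\eta_n(c)$ with $c=C(t^*)$. By \eqref{eq:claim} and Lemma~\ref{le:comp}(b), the left side of \eqref{eq:tight} is at most $1$. This is a contradiction.

Step 2 thus applies at every $t$ with $C(t)<C_n(\infty)$. At such times the state is supercritical and $C_n(t)\le C(t)$. The last inequality is trivial at all other times. Also, $R_n-R$ is nondecreasing on $[0,C_n(\infty)]$.

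\emph{Step 4: the limit.} Along a subsequence, $\sigma_n$ converges weakly$^*$ to a control $\bar\sigma$, and states and costs converge locally uniformly. The limit is viable and satisfies $\bar\sigma\ge\sigma_h(\bar x)$.

We have $C_n(\infty)=C_n(1/y_0)\to\bar C(\infty)$. Since the $R_n$ are $1$-Lipschitz and $R_n(C_n(t))=q_n(t)$, we also have $R_n\to\bar R$ on $[0,\bar C(\infty))$. Step 3 now gives \eqref{eq:least}, (i) and (ii). Property \eqref{eq:least} determines $\bar C$, so $\bar\sigma$ is unique.

If $V(t)<1$ along the limit, then $\sigma_n(t)=\sigma_f$ for large $n$. This gives the first line of \eqref{eq:feedback}. The second line follows from Lemma~\ref{le:comp}(c) at the points where $\bar C$ is differentiable. The third holds because $\bar y'=K'$ almost everywhere on $\{\bar y=K\}$.
\end{proof}

If $\sigma_s\varphi(x_0)\le1$, then $V=y/K$. In that case the least-cost control never intervenes while capacity is unused.

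From now on, bars refer to $\bar\sigma$. We write $t_m\le1/y_0$ for the first time at which its state is not supercritical. For a constant cap, $\bar\sigma$ has the form of the greedy strategy of \cite{MSW,AFG}.

\begin{lemma}\label{le:greedy}
Let $K=K_0$ on $[0,T]$. If $V(t_1)=1$ along $\bar\sigma$ for some $t_1\le T$, then $\bar\sigma=\sigma_h(\bar x)$ on $[t_1,T]$.
\end{lemma}

\begin{proof}
Choose a maximiser $r\ge t_1$ in \eqref{eq:V} that is no later than the peak of $y^L$. By Lemma~\ref{le:comp}(c), $\bar\sigma=\sigma_s=\sigma_h(\bar x)$ on $(t_1,r)$.

If $r<T$, then $\bar y(r)=K_0$. On $[r,T]$, as long as the state is supercritical, $\bar y$ is nondecreasing and at most $K_0$. So it is constant, and $\bar\sigma=1/\varphi(\bar x)=\sigma_h(\bar x)$. After $t_m$, both $\bar\sigma$ and $\sigma_h(\bar x)$ equal $\sigma_f$.
\end{proof}

For $0\le a\le b\le T$ define
\begin{equation}\label{eq:family}
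\sigma[a,b](t)=\begin{cases}
\bar\sigma(t)&0\le t\le a,\\
\sigma_s&a<t\le b,\\
\sigma_f&t>b .
\end{cases}
\end{equation}

\begin{lemma}\label{le:rearr}
Let $K=K_0$ on $[0,T]$ and let $\sigma$ be admissible. There is an admissible control $\tilde\sigma=\sigma[a,b]$ with the same state at time $T$. Either $\tilde\sigma=\sigma$, or both $\tilde C(T)<C(T)$ and $b<T$.
\end{lemma}

\begin{proof}
Let $u$ be the path of $\sigma$ on $[0,z_T]$, where $z_T=z(T)$.

\emph{Step 1: an upper envelope.} If $K_0\ge N$, put $E(z)=\sigma_fz$ and $z_1=z_T$. Otherwise the cap reads $u\le k$, where $k(z)=X^{-1}(N-K_0-z)$ for $z<N-K_0$ and $k=+\infty$ beyond. The function $k$ is strictly convex where finite, because $k'=1/\rho(k)$.

Let $z_s\le z_f$ minimise $k-\sigma_sz$ and $k-\sigma_fz$, respectively, on $[0,z_T]$. Let $\underline k$ equal $k$ on $[z_s,z_f]$, continued with slope $\sigma_s$ to the left and slope $\sigma_f$ to the right. Convexity and the slope bounds on $u$ give $u\le\underline k\le k$.

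On each nondegenerate piece, $\underline k'=\sigma_h(X(\underline k))$. Indeed, $1/\rho(\underline k)\le k'\le\sigma_s$ on the left piece, $1/\rho(\underline k)=k'\in[\sigma_s,\sigma_f]$ on the middle one, and $1/\rho(\underline k)\ge k'(z_f)\ge\sigma_f$ on the right one.

Put $E=\min\{\sigma_fz,\underline k\}$. This is a path with $u\le E\le k$. Let $z_1$ be the last point of $[0,z_T]$ where $E=\sigma_fz$. Then $E$ uses $\sigma_f$ up to $z_1$ and the feedback $\sigma_h$ afterwards.

If $z_1<z_T$, then $z_1<z_f$. So $E$ follows a lockdown from $z_1$ until it meets $k$ at $\max\{z_1,z_s\}$. Since $E\ge u$, this happens by time $T$. Hence
\begin{equation}\label{eq:V1}
V\ge1\text{ when $E$ passes }z_1,\quad\text{provided }z_1<z_T .
\end{equation}

\emph{Step 2: matching the travel time.} For $0\le\lambda\le p(T)$ let
\[
u_\lambda(z)=\max\big\{\min\{E(z),\lambda+\sigma_sz\},\ \sigma_fz-q(T)\big\}.
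\]
This function has slopes in $[\sigma_s,\sigma_f]$ and the same endpoints as $u$. It lies below $E$, because $\sigma_fz-q(T)\le u\le E$.

Choose $z^*$ with $u(z^*)-\sigma_sz^*=\lambda$. Since $p$ and $q$ are nondecreasing along $u$,
\begin{equation}\label{eq:cross}
u_\lambda\ge u\ \text{ on }[0,z^*],\qquad u_\lambda\le u\ \text{ on }[z^*,z_T].
\end{equation}
In particular, $u_\lambda\le u$ for $\lambda=0$ and $u_\lambda\ge u$ for $\lambda=p(T)$.

Consider the travel time $\int_0^{z_T}dz/(N-z-X(u_\lambda))$, taken to be $+\infty$ unless the denominator is everywhere positive. It is continuous in $\lambda$ with values in $(0,\infty]$. This follows from monotone convergence, because a nonnegative Lipschitz function with a zero has a nonintegrable reciprocal. So we may fix $\lambda$ for which the travel time is $T$.

Let $\tilde\sigma$ be the corresponding control, continued by $\sigma_f$ after $T$. It has the same state as $\sigma$ at time $T$, and it is viable.

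\emph{Step 3: the cost.} Put $h=u_\lambda-u$, $u^\theta=u+\theta h$ and $y^\theta=N-z-X(u^\theta)>0$ for $0\le\theta\le1$. By (S2), with all integrals over $[0,z_T]$,
\begin{equation}\label{eq:green}
\frac{d}{d\theta}\int\frac{dz}{y^\theta}=-\int\frac{\rho(u^\theta)h}{(y^\theta)^2}\,dz,\qquad
\frac{d}{d\theta}\int\frac{(u^\theta)'}{y^\theta}\,dz=-\int\frac{h}{(y^\theta)^2}\,dz .
\end{equation}
The two differentiated integrals are the travel time and $\int\sigma\,dt$. The travel times at $\theta=0$ and $\theta=1$ agree. So, with $\rho^*=\rho(u(z^*))$,
\[
\rho^*\big(C(T)-\tilde C(T)\big)=\int_0^1\!\!\int_0^{z_T}\frac{(\rho(u^\theta)-\rho^*)\,h}{(y^\theta)^2}\,dz\,d\theta .
\]
By \eqref{eq:cross}, $h\ge0$ and $u^\theta\le u(z^*)$ before $z^*$, and both inequalities are reversed after $z^*$. The integrand is therefore nonnegative. It is positive where $h\ne0$ and $0<\theta<1$. Thus $\tilde C(T)<C(T)$ unless $\tilde\sigma=\sigma$.

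\emph{Step 4: the shape.} The path $u_\lambda$ follows $E$ until some time $a$, the line $\lambda+\sigma_sz$ until the time $b$ at which $z=(\lambda+q(T))/\delta$, and then the line $\sigma_fz-q(T)$.

By \eqref{eq:least}, $\bar\sigma=\sigma_f$ on any initial interval where $\tilde\sigma=\sigma_f$. Suppose $\tilde\sigma$ passes $z_1$ at a time $t_1<a$. Then $V(t_1)=1$ by \eqref{eq:V1} and viability. By Lemma~\ref{le:greedy}, both controls follow the feedback $\sigma_h$ on $[t_1,a]$. In every case, then, $\tilde\sigma=\bar\sigma$ on $[0,a]$.

Finally, if $b=T$ then $\lambda=p(T)$, so $u_\lambda\ge u$. Equality of the travel times then forces $u_\lambda=u$.
\end{proof}

\section{Characterisation of the optimal control}\label{se:char}

By Theorem~\ref{th:cheap}, there is no admissible control unless
\begin{equation}\label{eq:H}
V(0)\le1\qquad\text{and}\qquad\bar C(\infty)\le\delta\tau .
\end{equation}
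We assume \eqref{eq:H} throughout this section. For $a\in[0,T]$ define
\[
F(a)=\tau-\bar C(a)/\delta,\qquad b(a)=\min\{a+F(a),T\},\qquad\sigma[a]=\sigma[a,b(a)] .
\]
The final lockdown of $\sigma[a]$ lasts until the budget or the time runs out. Since $V(a)\le1$ along $\bar\sigma$, the control $\sigma[a]$ respects the cap on $[0,b(a)]$. It is admissible if it also does so afterwards.

The function $a+F(a)$ has derivative $(\bar\sigma-\sigma_s)/\delta\ge0$. Let $t_c\in[0,T]$ be the first point where it equals $T$. Along the trajectory of $\sigma[a]$, put
\[
Q(a)=q(T),\qquad y_b(a)=y(b(a)),\qquad w(a)=\int_a^{b(a)}\frac{\sigma_f\varphi(x(r))-1}{y(r)}\,dr .
\]
By (S3), $Q$ and $w$ are Lipschitz, and almost everywhere
\begin{equation}\label{eq:Qprime}
Q'=y_b\,\bar p'\,W,\qquad
W=\begin{cases}w&\text{on }[0,t_c),\\ w-1/\bar y&\text{on }[t_c,T].\end{cases}
\end{equation}

\begin{lemma}\label{le:sign}
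\begin{enumerate}
\item[(a)] There is a positive continuous function $M$ such that $Mw$ is nonincreasing on $[0,t_c]$, and strictly decreasing as long as $F>0$.
\item[(b)] The function $D=y_b\,(w-1/\bar y)$ is strictly decreasing on $[t_c,T]$, and $D(T)=-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) During the final lockdown $p=\bar p(a)$ and $dq=\delta y\,dt$. By \eqref{eq:Y},
\begin{equation}\label{eq:wq}
w(a)=\int_{\bar q(a)}^{Q(a)}\frac{Y_p}{Y^2}(\bar p(a),q)\,dq .
\end{equation}
Differentiating and using \eqref{eq:Qprime}, we get $w'=Aw-B$ on $[0,t_c]$, where
\[
A=y_b\,\bar p'\,\frac{Y_p}{Y^2}(\bar p,Q),\qquad
B=\bar q'\,\frac{Y_p}{Y^2}(\bar p,\bar q)+\bar p'\int_{\bar q}^{Q}\Big(\frac{2Y_p^2}{Y^3}-\frac{Y_{pp}}{Y^2}\Big)(\bar p,q)\,dq .
\]
The last integrand is positive. Also $\bar q'>0$ only at supercritical states, where $Y_p>0$. Thus $B\ge0$. Since $\bar p'+\bar q'=\delta\bar y>0$, we have $B>0$ almost everywhere on $\{F>0\}$. Take $M=\exp(-\int_0^aA)$.

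(b) Integrating $(1/y)'=(1-\sigma_s\varphi(x))/y$ over $[a,T]$ gives $w-1/\bar y=\delta\int_a^T\varphi(x)/y\,dr-1/y_b$. Hence
\begin{equation}\label{eq:D}
D(a)=\delta\int_a^T\varphi(x(r))\exp\Big(\int_r^T(\sigma_s\varphi(x(t))-1)\,dt\Big)dr-1 .
\end{equation}
Starting a permanent lockdown later raises the path, because $\bar p$ is nondecreasing. By Lemma~\ref{le:comp}(a), $x(r)$ is nonincreasing in $a$ for each $r\le T$. So the positive integrand in \eqref{eq:D} is nonincreasing in $a$, while the interval of integration shrinks.
\end{proof}

We can now define the switching time $\hat a$.
\begin{enumerate}
\item If $w(t_c)\le0$, let $\hat a$ be the first $a\in[0,t_c]$ with $w(a)\le0$.
\item If $0<w(t_c)\le1/\bar y(t_c)$, let $\hat a=t_c$.
\item If $w(t_c)>1/\bar y(t_c)$, let $\hat a$ be the unique root of $w=1/\bar y$ in $(t_c,T)$.
\end{enumerate}
In case 1 we call the deadline \emph{inactive}. This holds whenever $T\ge\tau+t_m$, since then $t_c\ge T-\tau\ge t_m$ and the integrand of $w(t_c)$ is nonpositive.

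\begin{lemma}\label{le:uni}
The function $Q$ is nondecreasing on $[0,\hat a]$ and nonincreasing on $[\hat a,T]$. If $a$ and $a'$ lie in the same one of these intervals and $Q(a)=Q(a')$, then $\sigma[a]=\sigma[a']$. If $\sigma[a]$ is viable for some $a>\hat a$, so is $\sigma[\hat a]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:sign}, $W>0$ on $[0,\hat a)$. Suppose that $F$ first vanishes at some $a_0<t_c$. By \eqref{eq:H}, $\sigma[a]=\bar\sigma$ and $w(a)=0$ for all $a\ge a_0$, and Lemma~\ref{le:sign}(a) gives $\hat a=a_0$. In every other case, $W<0$ on $(\hat a,T]$. The monotonicity follows from \eqref{eq:Qprime}.

If $Q$ is constant on an interval where $W\ne0$, then $\bar p'=0$ there, that is, $\bar\sigma=\sigma_s$. So $b(a)$ and $\sigma[a]$ do not change on that interval.

Finally, let $\bar u$ be the path of $\bar\sigma$, continued with slope $\sigma_f$. The path of $\sigma[a]$ is
\[
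\max\big\{\min\{\bar u(z),\bar p(a)+\sigma_sz\},\ \sigma_fz-Q(a)\big\}.
\]
For $a>\hat a$ we have $\bar p(a)\ge\bar p(\hat a)$ and $Q(a)\le Q(\hat a)$. So the path of $\sigma[\hat a]$ lies below that of $\sigma[a]$, and Lemma~\ref{le:comp}(a) applies.
\end{proof}

\begin{theorem}\label{th:main}
Let $0\le\sigma_s<\sigma_f$ and $0<\tau\le T$, and let $\varphi$ and the nondecreasing capacity $K$ be as in Section~\ref{se:prob}. If \eqref{eq:H} fails, there is no admissible control. Suppose that it holds.

\medskip\noindent\textbf{A.} If $w(t_c)\le0$, and in particular if $T\ge\tau+t_m$, then $\sigma[\hat a]$ is admissible and is the unique optimal control.

\medskip\noindent\textbf{B.} Let $K$ be constant on $[0,T]$, and let $\mathcal A=\{a\in[0,\hat a]:\sigma[a]\text{ is viable}\}$. Admissible controls exist if and only if $\mathcal A\ne\emptyset$. In that case $\sigma[\max\mathcal A]$ is the unique optimal control. Moreover:
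\begin{enumerate}
\item[B1.] If $K=1$ on $(T,\infty)$, then $\sigma[\hat a]$ is admissible and is the unique optimal control.
\item[B2.] If $K$ is constant on $[0,\infty)$, then either $\sigma[\hat a]$ is the unique optimal control or no control is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:final}, we must maximise $q(T)$.

\textbf{Part A.} We first check that $\sigma[\hat a]$ is admissible. If $F(\hat a)=0$, it equals $\bar\sigma$. Otherwise $w(\hat a)\le0$ implies that the state at $b(\hat a)$ is not supercritical. So $y$ is nonincreasing after that time, and the control is viable.

Replacing $T$ by $\max\{T,\tau+t_m\}$ enlarges the admissible set and changes neither $\hat a$ nor $\sigma[\hat a]$. We may therefore assume $t_m\le t_c$.

Let $\sigma$ be admissible with $q(T)\ge Q(\hat a)$. We must show that $\sigma=\sigma[\hat a]$. Let $(p_m,q_m)$ be its position at the first time when it is not supercritical. Let $a$ be the smaller of $t_m$ and the first time at which $\bar p=p_m$, taking $a=t_m$ if there is no such time. Put $(p_*,q_*)=(\bar p(a),\bar q(a))$.

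We claim that every point $(p,q)$ of the trajectory of $\sigma$ with $q\ge q_*$ satisfies
\begin{equation}\label{eq:side}
(p-p_*)\,Y_p(p_*,q)\le0 .
\end{equation}
Note that $Y_p(p_m,q_m)\le0$, with equality if $p_m>0$.
\begin{itemize}
\item Suppose $p_*=p_m$. Then $p<p_*$ implies $q\le q_m$, and $p>p_*$ implies $q\ge q_m$. Since $Y_{pq}\le0$, \eqref{eq:side} follows.
\item Suppose $p_*<p_m$. Then $a=t_m$, and both $(p_*,q_*)$ and $(p_m,q_m)$ lie on the line $Y_p=0$. On this line $\sigma_fp+\sigma_sq$ is constant, so $q_*>q_m$. For $q\ge q_*$ we thus have $p\ge p_m>p_*$ and $Y_p(p_*,q)\le0$.
\end{itemize}
By \eqref{eq:side} and strict concavity in $p$, such points satisfy $Y(p,q)\le Y(p_*,q)$, with equality only if $p=p_*$.

Let $P(q)$ be the value of $p$ at level $q$ along $\sigma$. It is unique except for countably many $q$. Theorem~\ref{th:cheap}(ii) gives $R(\bar C(a))\le q_*$, and Lemma~\ref{le:uni} gives $q(T)\ge Q(a)\ge q_*$. Since $dC=dq/y$,
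\[
\delta\tau\ \ge\ C(T)=R^{-1}(q_*)+\int_{q_*}^{q(T)}\frac{dq}{Y(P(q),q)}
\ \ge\ \bar C(a)+\int_{q_*}^{Q(a)}\frac{dq}{Y(p_*,q)}=\delta\tau .
\]
The last equality holds because $a\le t_c$. So equality holds throughout, with three consequences.

First, $q(T)=Q(a)$. Hence $Q(a)=Q(\hat a)$ and $\sigma[a]=\sigma[\hat a]$. Second, $P=p_*$ almost everywhere on $(q_*,Q(a))$. Third, $R(\bar C(a))=\bar R(\bar C(a))$, so $R=\bar R$ on $[0,\bar C(a)]$ by Theorem~\ref{th:cheap}(ii).

By the third consequence, $\sigma$ and $\bar\sigma$ have the same $y$ at almost every level $q<q_*$. Both states are supercritical there, by Theorem~\ref{th:cheap}(i). So \eqref{eq:pq} shows that they have the same $u$, and hence the same $p$. The monotone curves traced by $\sigma$ and $\sigma[a]$ in the $(p,q)$ plane therefore coincide, and $\sigma=\sigma[a]=\sigma[\hat a]$.

\textbf{Part B.} The set $\mathcal A$ is closed, because trajectories depend continuously on $a$. Its elements give admissible controls.

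Conversely, let $\sigma$ be admissible, and take $\tilde\sigma=\sigma[a,b]$ from Lemma~\ref{le:rearr}. Then $b\le b(a)$. Extending the lockdown to $b(a)$ lowers the path, so $\sigma[a]$ is viable. By \eqref{eq:pq}, $q(T)\le Q(a)$, with equality only if $b=b(a)$. In that event $b=T$ or $\tilde C(T)=\delta\tau$, and Lemma~\ref{le:rearr} gives $\sigma=\sigma[a]$.

If $a\le\hat a$, then $a\in\mathcal A$. If $a>\hat a$, then $\hat a\in\mathcal A$ by Lemma~\ref{le:uni}. In both cases $a^*=\max\mathcal A$ exists. The same lemma gives $Q(a)\le Q(a^*)$, with equality only if $\sigma[a]=\sigma[a^*]$. Thus $\sigma[a^*]$ is the unique optimal control.

For B1, case 1 is covered by Part A. In cases 2 and 3 we have $b(\hat a)=T$. So $\sigma[\hat a]$ respects the cap on $[0,T]$, and there is no constraint afterwards.

For B2, let $K\equiv K_0$ and $a\in\mathcal A$. By Lemma~\ref{le:final}, the trajectory of $\sigma[a]$ passes through the maximiser of $m$. By \eqref{eq:pq}, $\max m\le Q(a)+\sigma_fK_0\le Q(\hat a)+\sigma_fK_0$. After $b(\hat a)$, the trajectory of $\sigma[\hat a]$ therefore satisfies $\sigma_fy=m(u)-Q(\hat a)\le\sigma_fK_0$. Hence $\hat a\in\mathcal A$.
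\end{proof}

\begin{remark}
We always have $\hat a\le t_m$, because $w\le0$ from $t_m$ on. By Lemma~\ref{le:greedy}, the optimal control in Part B has at most five phases: no intervention, a braking lockdown, a boundary arc $y=K_0$, a final lockdown, and no intervention.

In B1 with $\varphi(x)=x$ and $\sigma_s<1$, there is no braking phase. Our $w$ then joins the functions $w$ and $w_b$ of \cite{B24}, and we recover their boundary-bang control without their hypotheses on the optimal trajectory.
\end{remark}

\section{Examples}\label{se:ex}

Throughout this section $\varphi(x)=x$.

\paragraph{The feasibility threshold.}
Consider the problem of \cite{B24} with $\sigma_s<1$. Suppose the uncontrolled epidemic crosses $K_0$ at a time $t_1<T$, with $x=x_1>1/\sigma_f$. Put $d=\min\{T-t_1,(x_1-1/\sigma_f)/K_0\}$. By B1, the problem is feasible exactly when
\[
\delta\tau\ \ge\ \bar C(\infty)=\sigma_fd+\frac1{K_0}\ln\Big(1-\frac{K_0d}{x_1}\Big).
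\]
If equality holds and $t_1+d<T$, the optimal control is $\bar\sigma$. It leaves the cap at $x=1/\sigma_f$, a case excluded in \cite{B24}.

\paragraph{Two strict lockdowns.}
Take $\sigma_f=3$, $\sigma_s=3/2$, $K\equiv0.1$ and $(x_0,y_0)=(0.99,0.01)$. A permanent lockdown peaks at $1-\frac23(1+\ln1.485)<0.1$, so $V(0)<1$. The uncontrolled epidemic has $y=\frac13(1-\ln1.485)>0.1$ at $x=2/3$. Hence $\bar\sigma$ waits, brakes, and then holds $y=0.1$ while $x$ falls from $2/3$ to $1/3$.

Let $T$ be large. For $\delta\tau=\bar C(\infty)$, Lemma~\ref{le:sign} gives $w>0$ on $[0,t_m)$. For slightly larger $\tau$, $w$ is still positive at the midpoint of the boundary arc, so $\hat a$ lies beyond that point. Also $F(\hat a)>0$. All five phases then occur.

\paragraph{Many boundary arcs.}
Let $\sigma_s<1<\sigma_fx_0$. Take a control that alternates $n$ times between $\sigma_f$ and the holding value $1/x$, with the last hold ending at $x=1/\sigma_f$. Let $K$ be the staircase that equals each holding level until that hold ends, and stays at the last level afterwards. By Theorem~\ref{th:cheap}, this control, continued by $\sigma_f$, is $\bar\sigma$. As above, for large $T$ and $\delta\tau$ slightly above $\bar C(\infty)$, the optimal control has $n$ boundary arcs.

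\paragraph{Growing capacity with an active deadline.}
Here the conclusion of Theorem~\ref{th:main} can fail. Take $\sigma_s=0$, $\sigma_f=4$, $\tau=2$ and $(x_0,y_0)=(1-\varepsilon,\varepsilon)$. Let $K=\varepsilon$ on $[0,1]$ and $K=1$ afterwards. Then $\bar\sigma$ holds $y=\varepsilon$ until time $1$ and equals $4$ afterwards, so $F\ge1$.

Let $a$ be the time at which $\bar x=1/2$, and put $\eta=\bar y(a)$ and $T=a+\ln2$. As $\varepsilon\to0$, we have $T\to\infty$ and $\eta\to\frac12-\frac14\ln2>0$. Since $F(a)>\ln2$, we have $a>t_c$. Formula \eqref{eq:D} gives $D(a)=0$. So we are in case 3, with $\hat a=a$.

Now use $\sigma=0$ on a short interval $[0,h]$, then $\sigma=4$ until $y$ returns to $\varepsilon$, and hold that level until time $1$. This lowers $z(1)$ and leaves $y(1)$ unchanged. By \eqref{eq:path} and \eqref{eq:pq}, $\xi:=q(1)<\bar q(1)$, and $\xi\to\bar q(1)$ as $h\to0$.

Continue with $\sigma=4$ until $y=\eta$, at a time $S(\xi)$, and then lock down until $T$. For small $h$ the cost is below $8$, so this control is admissible. We have
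\[
S(\xi)=1+\int_\varepsilon^\eta g(\xi+4v)\frac{dv}v,\qquad
q(T)=\Phi(\xi):=\xi+4\eta\big(1-e^{S(\xi)-T}\big),
\]
and $\Phi(\bar q(1))=Q(\hat a)$. Since $g'=4x/(4x-1)^3\ge4/27$,
\[
\Phi'(\bar q(1))=1-2\eta\,S'(\bar q(1))\le1-\frac{8\eta}{27}\ln\frac\eta\varepsilon<0
\]
for small $\varepsilon$. For small $h$, therefore, $q(T)>Q(\hat a)=\max Q$. No control of the form $\sigma[a]$ is optimal.

\section{Summary and future work}\label{se:sum}

Any nondecreasing capacity that can be respected has a least-cost control, which acts only when it must. For a feasible problem, the final size is uniquely minimised by following this control and then imposing one last lockdown, provided that the capacity is constant up to the deadline or the deadline is inactive.

We have not found the optimal control when the capacity grows during the intervention period and the deadline is active. The last example shows that it can lie outside the family $\sigma[a]$. Decreasing capacities are also not covered, because Lemma~\ref{le:comp} uses the monotonicity of $K$.

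\section{Supplement}

\paragraph{(S1) Proof of \eqref{eq:kappa}.}
Write $G(v)=g(q+\sigma_fv)$, so that $G(y)=1/(\sigma_f\varphi(x)-1)$. Differentiating \eqref{eq:Theta} gives
\[
\Theta'=1-G(y)(\sigma\varphi(x)-1)+\frac{(\sigma_f-\sigma)y}{\sigma_f}\int_y^\eta\frac{G'(v)}{v}\,dv .
\]
The first two terms add up to $(\sigma_f-\sigma)\varphi(x)G(y)=(\sigma_f-\sigma)(1+G(y))/\sigma_f$. Integrating the last term by parts, we obtain
\[
\Theta'=\frac{\sigma_f-\sigma}{\sigma_f}\Big(1+\frac y\eta\,G(\eta)+y\int_y^\eta\frac{G(v)}{v^2}\,dv\Big).
\]
The substitution $v=y/r$ gives \eqref{eq:kappa}.

\paragraph{(S2) Proof of \eqref{eq:green}.}
Here primes denote derivatives in $z$. We have $\partial_\theta y^\theta=\rho(u^\theta)h$, which gives the first identity. The derivative in the second identity is
\[
\int\Big(\frac{h'}{y^\theta}-\frac{\rho(u^\theta)(u^\theta)'h}{(y^\theta)^2}\Big)dz .
\]
Integrate the first term by parts, using $h(0)=h(z_T)=0$ and $(y^\theta)'=\rho(u^\theta)(u^\theta)'-1$. The result is $-\int h/(y^\theta)^2\,dz$.

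\paragraph{(S3) Proof of \eqref{eq:Qprime}.}
The map $a\mapsto\sigma[a]$ is Lipschitz into $L^1(0,T)$, and $y\ge y_0e^{-T}$ on $[0,T]$. By Gronwall's inequality, $Q$ and $w$ are Lipschitz. The length of the final lockdown satisfies
\[
\delta\,(b(a)-a)=\int_{\bar q(a)}^{Q(a)}\frac{dq}{Y(\bar p(a),q)} .
\]
Differentiating, and using \eqref{eq:wq} and $\bar q'/\bar y=\sigma_f-\bar\sigma$, we get
\[
\frac{Q'}{y_b}=\bar p'\,w+\delta b'-(\bar\sigma-\sigma_s).
\]
For $a<t_c$ we have $\delta b'=\bar\sigma-\sigma_s$. For $a>t_c$ we have $b'=0$ and $\bar\sigma-\sigma_s=\bar p'/\bar y$. These are the two cases of \eqref{eq:Qprime}.

\end{document}
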